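\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\PP}{\mathbb P}
\newcommand{\ha}{\hat\alpha}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\tr}{\tilde r}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Sharp Degree Threshold for Efficiency of Maximum Approximate
Bernstein Likelihood Estimation in the Two-sample Density Ratio Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximum likelihood in the density ratio model when the baseline
density is replaced by a Bernstein mixture of degree $m$. If the baseline can
be approximated with relative error $O(m^{-k/2})$, the estimated regression
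coefficients are asymptotically normal and efficient for all
$m\gg n^{1/(k+2)}$. For baselines bounded away from zero we find the exact
threshold: efficiency holds uniformly if and only if
$m\gg(\sqrt n\log n)^{1/(k+1)}$. The reason is that the error the sieve adds
to the coefficients is smaller, by the factor $\log m/m$, than the rate of the
squared density error. We also show that a rate $\log n/n$ stated earlier for
the densities is false, and replace it by one that is optimal up to logarithms.
\end{abstract}

\section{Introduction}

A smooth estimate of the nonparametric part of a semiparametric model is often
obtained by maximizing the likelihood over an approximating family. If that
family is too small, its error is passed on to the parametric part. This paper
determines how large a Bernstein mixture must be to prevent this in a
two-sample problem.

Let the control and case densities on $[0,1]$ obey the density ratio model
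\begin{equation}\label{model}
f_1(x)=f_0(x)\exp\{\alpha^\top\tr(x)\},\qquad
\tr=(1,r^\top)^\top,\quad \alpha\in\mathcal A\subset\mathbb R^{d+1},
\end{equation}
with $r$ known, $f_0$ unknown and true parameter $\alpha_0$. The maximum
empirical likelihood estimator (MELE) $\ta$ can be computed by logistic
regression. It is asymptotically normal (Prentice and Pyke, 1979; Qin and Zhang,
1997) and efficient (Breslow et al., 2000). See Zhang and Chen (2023) for more
recent efficiency results. The accompanying estimate of the baseline is
discrete.

Building on Guan (2016), Guan (2021) replaced $f_0$ by a mixture of $m+1$ beta
densities, which gives the maximum approximate Bernstein likelihood estimator
(MABLE) $\ha$ together with smooth densities. Theorem 1 of that paper assumes a
relative approximation error $O(m^{-k/2})$ and takes $m$ of order $n^{1/k}$,
where $n$ is the total sample size. It asserts the rate $\log n/n$ both for
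$\|\ha-\alpha_0\|^2$ and for the $\chi^2$-errors of the densities. We strengthen
the first assertion. The second is false, as Proposition \ref{counter} shows,
and since the first was deduced from it, a different argument is needed.

Density rates for Bernstein and beta mixtures were studied by Ghosal (2001) and
Rousseau (2010). Sufficient conditions for efficiency of sieve and
nonparametric likelihood estimators are given by Shen (1997), Nickl (2007) and
Lee et al.\ (2025). The usual argument leaves a remainder of the order of the
squared density error. Here that would call for $k>1/2$, for $m\gg n^{1/(2k)}$
and for an upper limit on $m$. One must also deal with mixing proportions that
are estimated as zero.

We start instead from the gradient characterization of mixture likelihood
estimators of Lindsay (1983). For exponential family mixtures it is known to
yield relations between fitted and sample moments (Lindsay, 1995). Local
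perturbations of the maximizer are also used by Han et al.\ (2026) for Gaussian
and Poisson mixtures. We use the gradient inequalities quantitatively, as the
beta kernels shrink. For smooth $r$ and compact convex $\mathcal A$ we obtain
the following conditions for $\sqrt n(\ha-\ta)\to0$, where $a\gg b$ means
$a/b\to\infty$.
\begin{center}
\begin{tabular}{lll}\hline
Baseline & Degree & Status\\ \hline
arbitrary & $m\gg n^{1/2}$ & sufficient\\
as in Guan (2021), any $k>0$ & $m\gg n^{1/(k+2)}$ & sufficient\\
also bounded away from zero & $m\gg(\sqrt n\log n)^{1/(k+1)}$
 & necessary and sufficient\\ \hline
\end{tabular}
\end{center}
Necessity refers to uniformity over the class, and holds for the usual
regressors. None of the conditions limits $m$ from above.

Section 2 defines the estimator and compares it with the MELE for an arbitrary
data set. Section 3 states the asymptotic results, and Section 4 discusses their
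scope. All proofs are in the Appendix.

\section{Methodology}

\subsection{Approximate Bernstein likelihood}

Let $x_{i1},\ldots,x_{in_i}$ be independent samples from $f_i$, $i=0,1$. Put
$n=n_0+n_1$, $\rho_n=n_1/n$ and $\bar r=n^{-1}\sum_j\tr(x_{1j})$, and let $\Pn$
be the pooled empirical measure. Let $\mathbb S_m$ be the probability simplex in
$\mathbb R^{m+1}$, and write
\[
\beta_j(x)=(m+1)\binom mj x^j(1-x)^{m-j},\qquad
f_m(x;p)=\sum_{j=0}^mp_j\beta_j(x).
\]
A MABLE $(\ha,\hat p)$ is any maximizer over $\mathcal A\times\mathbb S_m$ of
\begin{equation}\label{mable}
\Pn\log f_m(\cdot;p)+\alpha^\top\bar r
\qquad\text{subject to}\qquad \int f_m(\cdot;p)\,e^{\alpha^\top\tr}=1 .
\end{equation}
The density estimates are $\hat f_i=f_m(\cdot;\hat p)\exp(i\ha^\top\tr)$,
$i=0,1$. Throughout, $\mathcal A$ is compact and convex, and $\rho_n$ stays in a
compact subset of $(0,1)$.

Define
\[
W_\alpha=1-\rho_n+\rho_ne^{\alpha^\top\tr},\qquad
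\pi_\alpha=\rho_ne^{\alpha^\top\tr}/W_\alpha,\qquad h_\alpha=\pi_\alpha\tr .
\]
The logistic loglikelihood $l_n(\alpha)=\alpha^\top\bar r-\Pn\log W_\alpha$ has
gradient $S_n(\alpha)=\bar r-\Pn h_\alpha$ and Hessian
$-\Pn\{\pi_\alpha(1-\pi_\alpha)\tr\tr^\top\}$. The MELE solves $S_n(\ta)=0$.

\subsection{Effect of the model degree}

The first result makes no assumption on how the data were generated. Let
$\kappa_n$ be the smallest eigenvalue of $\Pn\tr\tr^\top$.

\begin{proposition}\label{det}
Let $r\in C^2[0,1]$. There is a constant $C$, depending only on $r$,
$\mathcal A$ and the range of $\rho_n$, with the following property. Suppose
that $\kappa_n>0$ and that the closed ball with centre $\ta$ and radius
$C/(\kappa_nm)$ lies in the interior of $\mathcal A$. Then a MABLE exists, and
every MABLE satisfies $\|\ha-\ta\|\le C/(\kappa_nm)$.
\end{proposition}

Thus, for $m\gg\sqrt n$, the MABLE inherits the limit distribution of the MELE
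however rough $f_0$ is. The next section shows how far the degree can be lowered
when $f_0$ is regular.

\section{Large Sample Properties}

Let $D_i^2=\int(\hat f_i-f_i)^2/f_i$. We use the following assumptions, of which
(A1) and (A2) are those of Guan (2021).
\begin{itemize}
\item[(A0)] $\rho_n\to\rho\in(0,1)$, $\alpha_0$ lies in a fixed compact subset
of the interior of $\mathcal A$, and $r\in C^{2s}[0,1]$ with
$s=\lceil k\rceil+2$.
\item[(A1)] For some $k>0$ there are $p^{(m)}\in\mathbb S_m$ with
$f_m(\cdot;p^{(m)})/f_0=1+O(m^{-k/2})$ uniformly.
\item[(A2)] $0\in\mathcal A$, and $\tr$ has linearly independent components.
\end{itemize}
Let $\PP=\mathrm E\,\Pn$, which has density $W_{\alpha_0}f_0$, and let
$J=\lim\PP\{\pi_{\alpha_0}(1-\pi_{\alpha_0})\tr\tr^\top\}$. The MELE satisfies
$\sqrt n(\ta-\alpha_0)\Rightarrow N(0,\Sigma)$ with
$\Sigma=J^{-1}-\{\rho(1-\rho)\}^{-1}\mathrm{diag}(1,0,\ldots,0)$
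(Qin and Zhang, 1997). In almost sure statements the samples are initial
segments of two fixed sequences.

\begin{theorem}\label{general}
Assume \eqref{model} and (A0)--(A2). There are constants $C,m_0$ such that,
almost surely, for all large $n$ and all $m\ge m_0$,
\[
\|\ha-\ta\|\le C\Big\{m^{-1-k/2}+\Big(\frac{\log n}{mn}\Big)^{1/2}\Big\}.
\]
Hence, for any degrees, possibly data dependent, with $m\gg n^{1/(k+2)}$ almost
surely,
\[
\sqrt n(\ha-\alpha_0)\Rightarrow N(0,\Sigma)\qquad\text{and}\qquad
\|\ha-\alpha_0\|^2=O(\log\log n/n)\quad\text{a.s.}
\]
\end{theorem}

This covers $m\asymp n^{1/k}$ and allows $f_0$ to vanish at the end points. For
positive baselines the dependence on $m$ can be found exactly. For $K>1$ let
$\mathcal F_k(K)$ be the class of densities such that
\[
K^{-1}\le f_0\le K,\qquad
\min_{p\in\mathbb S_m}\|f_m(\cdot;p)-f_0\|_\infty\le Km^{-k/2}
\quad\text{for all }m\ge1 .
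\]
Every density that satisfies (A1) and is bounded away from zero belongs to such
a class. Put
\[
\varepsilon_{mn}^2=m^{-k}+\frac{\sqrt m\,\log^3n}{n}.
\]

\begin{theorem}\label{upper}
Assume \eqref{model}, (A0) and (A2). There are constants $C,m_0$ such that the
following holds for large $n$, uniformly in $f_0\in\mathcal F_k(K)$. With
probability at least $1-n^{-2}$, for all $m_0\le m\le n/\log^3n$,
\[
D_0^2+D_1^2\le C\varepsilon_{mn}^2,\qquad
\|\ha-\ta\|\le C\,\frac{\log m}{m}\,\varepsilon_{mn}^2 .
\]
Moreover $\mathrm E(D_0^2+D_1^2)\le C\varepsilon_{mn}^2$ for each such $m$.
\end{theorem}

For the converse we fix the slopes in $\alpha_0$. The intercept is then
determined by $f_0$. Let $W^\circ$, $\pi^\circ$ be the limits of $W_{\alpha_0}$,
$\pi_{\alpha_0}$ for the uniform baseline, and let $J^\circ$, $\Sigma^\circ$ be
the corresponding $J$, $\Sigma$.
\begin{itemize}
\item[(A3)] For some $v\in\mathbb R^{d+1}$ and $x_0\in(0,1)$, the function
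$h=\pi^\circ v^\top\tr$ satisfies $h'(x_0)=0<h''(x_0)$.
\end{itemize}
This holds for $r(x)=(x,x^2)^\top$, with $h=(x-x_0)^2\pi^\circ$. It also holds
for $r(x)=x$ with nonzero slope. Indeed, take $h=\pm(x-c)\pi^\circ$ with $c$
chosen so that $h'(x_0)=0$. Then
$h''=\pm(\pi^\circ)^3(1/\pi^\circ)''/(\pi^\circ)'\ne0$ at $x_0$.

\begin{theorem}\label{lower}
Assume \eqref{model}, (A0), (A2) and (A3). Let $m\to\infty$ with
$m^{k+1}\le n/\log^3n$. There are $c>0$ and baselines
$f_0^{(m)}\in\mathcal F_k(K)$, tending uniformly to $1$, under which
\[
v^\top J^\circ(\ta-\ha)\ge c\,m^{-k-1}\log m
\]
with probability at least $1-n^{-2}$ for all large $n$.
\end{theorem}

\begin{corollary}\label{threshold}
Assume \eqref{model}, (A0), (A2) and (A3), and let $m=m_n\to\infty$. Then
$\sqrt n(\ha-\ta)\to0$ in probability, uniformly over $\mathcal F_k(K)$, if and
only if
\[
m\gg(\sqrt n\,\log n)^{1/(k+1)} .
\]
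If this condition fails, there are a subsequence and baselines in
$\mathcal F_k(K)$ along which $\sqrt n(\ta-\alpha_0)$ converges to
$N(0,\Sigma^\circ)$ but $\sqrt n(\ha-\alpha_0)$ does not. Sufficiency does not
require (A3).
\end{corollary}

Finally, the term $\sqrt m/n$ in the density bound cannot be removed.

\begin{proposition}\label{counter}
Let $f_0=f_1=1$, $k=3$ and $m\asymp n^{1/3}$, and assume (A0) and (A2). Then
(A1) holds, but for some $c>0$ we have $D_0^2\ge cn^{-5/6}$ with probability
tending to one.
\end{proposition}

\begin{rem}
Proposition \ref{counter} contradicts the density rate $\log n/n$ in Theorem 1
of Guan (2021). The proof there uses the law of the iterated logarithm, valid at
a fixed parameter, uniformly over a set of growing dimension. For $k>1/2$ and
$m\asymp n^{2/(2k+1)}$, Theorem \ref{upper} gives the rate
$n^{-2k/(2k+1)}\log^3n$. Up to the logarithm this is the minimax rate for
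positive H\"older densities of order $k$ (Tsybakov, 2009), which satisfy (A1)
(Lorentz, 1963). The same fit estimates $\alpha_0$ efficiently.
\end{rem}

\section{Concluding Remark}

The regression coefficients tolerate a much smaller degree than the one
suggested by the density bound. For $k=2$ the threshold is about $n^{1/6}$,
whereas the density bound is smallest near $n^{2/5}$. The results require a
smooth regressor and a compact convex parameter set, which Guan (2021) does not
assume. All regressors used in that paper are polynomials. We have not found the
exact threshold for baselines that vanish at an end point. The upper bounds hold
simultaneously in $m$, so they apply to any selection rule restricted to the
stated range. We do not claim that the unrestricted change-point rule of Guan
(2016) selects a degree in that range.

\appendix
\section*{Appendix}
\setcounter{section}{1}

The positive constants $c,C$ do not depend on $m$, $n$, $j$ or the data. We take
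$m$ larger than a fixed constant. This is harmless in Proposition \ref{det},
whose hypothesis is void for small $m$ once $C$ is large. We write
$\ip{\cdot}{\cdot}$ and $\|\cdot\|_2$ for the inner product and norm of
$L^2[0,1]$, $\Pi_N$ for the polynomials of degree at most $N$, and
$\mathcal C_m$ for the nonnegative combinations of $\beta_0,\ldots,\beta_m$.

\subsection{Proof of Proposition \ref{det}}

The criterion
\[
\mathcal L(\alpha,f)=\Pn\log f+\alpha^\top\bar r-\int W_\alpha f
\]
attains its maximum on $\mathcal A\times\mathcal C_m$. For now let $(\ha,f)$
denote any maximizer, with $f=\sum p_j\beta_j$ and $W=W_{\ha}$. Define
\[
L(q)=\int Wq-\Pn(q/f),\qquad d_j=L(\beta_j).
\]
Differentiation in $p_j$ gives
\begin{equation}\label{kkt}
d_j\ge0,\qquad p_jd_j=0 .
\end{equation}
Hence $L(f)=0$, that is, $\int Wf=1$. It also follows that $\sum p_j$,
$\Pn(\beta_j/f)$ and $\Pn(1/f)$ are at most $C$, and that
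$|L(q)|\le C\|q\|_\infty$.

Fix an integer $s\ge1$ and let $\sigma_j=1+\min(j,m-j)$. Write $j\oplus l=j+l$
if $j\le m/2$, and $j\oplus l=j-l$ otherwise. Put
\[
H_j=\sum_{l=1}^{2s}\Big(\frac{\sigma_j}m\Big)^ld_{j\oplus l},\qquad
T_j=\frac{\sigma_j}{\beta_j}\sum_{l=1}^{2s}
\begin{cases}\beta_{j+l}+\beta_{j-l}-2\beta_j,&\sigma_j>32s,\\
\beta_{j\oplus l},&\sigma_j\le32s.\end{cases}
\]

\begin{lemma}\label{local}
For every $j$ we have $T_j\ge-C$ and $\int\beta_jT_j^2\le C$. If $p_j>0$, then
\begin{itemize}
\item[(a)] $mH_j\le L(\beta_jT_j)\le C$;
\item[(b)] $|L(h\beta_j)|\le C\|h\|_{C^{2s}}(H_j+m^{-s})$ for all
$h\in C^{2s}[0,1]$;
\item[(c)] $\Pn\{(x-j/m)^2\beta_j/f\}\le C\sigma_j/m^2$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry let $j\le m/2$. Put $u=x/(1-x)$ and $u_j=j/(m-j)$. For
$0\le l\le2s$,
\begin{equation}\label{shift}
u^l\beta_j=\frac{\binom mj}{\binom m{j+l}}\,\beta_{j+l},\qquad
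\frac{\binom mj}{\binom m{j+l}}\asymp\Big(\frac{\sigma_j}m\Big)^l .
\end{equation}
Under the density $\beta_j$, the variable $u$ is a ratio $\Gamma_1/\Gamma_2$ of
independent gamma variables with shapes $j+1$ and $m-j+1$. Writing
$u-u_j=(\Gamma_1-u_j\Gamma_2)/\Gamma_2$ and using the Cauchy--Schwarz
inequality gives
\begin{equation}\label{mom}
\int\beta_j(u-u_j)^{2l}\le C(\sigma_j/m^2)^l,\qquad l\le2s .
\end{equation}
For $\sigma_j\le32s$ the claims on $T_j$ follow from \eqref{shift} and
\eqref{mom}.

For $\sigma_j>32s$ let
$y_\pm=\beta_{j\pm l}/\beta_j=u^{\pm l}/\mathrm Eu^{\pm l}$. A gamma variable
of shape $t>32s$ satisfies $\mathrm E\{(\Gamma/t)^{\pm l}-1\}^4\le Ct^{-2}$, so
$\mathrm E(y_\pm-1)^4\le C\sigma_j^{-2}$. Also
\[
y_+y_-=\prod_{i=1}^l\frac{(j-i+1)(m-j-i+1)}{(j+i)(m-j+i)}\in[1-C/\sigma_j,\,1].
\]
The two claims now follow from $y_++y_-\ge2(y_+y_-)^{1/2}$ and from
$y_++y_--2=(y_+y_--1)-(y_+-1)(y_--1)$.

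Now let $p_j>0$, so that $d_j=0$.

(a) The first inequality follows from \eqref{kkt}. For the second,
$L(\beta_jT_j)\le\int W\beta_j|T_j|+C\Pn(\beta_j/f)\le C$.

(b) Let $\|h\|_{C^{2s}}=1$. As a function of $u\in[0,\infty)$, $h$ has bounded
derivatives up to order $2s$. Its Taylor polynomial $R(u)$ of degree $2s-1$ at
$u_j\le1$ therefore has bounded coefficients, and $|h-R|\le CV$ with
$V=(u-u_j)^{2s}$. By \eqref{shift},
$|L(\beta_jR)|+|L(\beta_jV)|\le CH_j$. Finally, by \eqref{mom},
\[
|L\{\beta_j(h-R)\}|\le C\Big\{\int W\beta_jV+\Pn(\beta_jV/f)\Big\}
=C\Big\{2\int W\beta_jV-L(\beta_jV)\Big\}\le C(m^{-s}+H_j).
\]

(c) Take $V=(u-u_j)^2\ge(x-j/m)^2$. By \eqref{shift} and (a),
\[
-L(\beta_jV)\le2u_jL(u\beta_j)\le C(\sigma_j/m)^2d_{j+1}\le C\sigma_j/m^2 .
\]
Add $\int W\beta_jV$ and use \eqref{mom}.
\end{proof}

The gradient of $\mathcal L(\cdot,f)$ at $\ha$ is $S_n(\ha)-L(h_{\ha}f)$. Since
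$\mathcal A$ is convex, its inner product with $\ta-\ha$ is nonpositive. Strong
concavity of $l_n$ gives $S_n(\ha)^\top(\ta-\ha)\ge c\kappa_n\|\ha-\ta\|^2$.
Therefore, for $r\in C^{2s}$,
\begin{equation}\label{master}
c\kappa_n\|\ha-\ta\|\le\|L(h_{\ha}f)\|\le C\Big(\sum_jp_jH_j+m^{-s}\Big).
\end{equation}
With $s=1$, Lemma \ref{local}(a) bounds the right side by $C/m$. Under the
hypothesis of the proposition $\ha$ is thus an interior point, and
\begin{equation}\label{score}
S_n(\ha)=L(h_{\ha}f).
\end{equation}
The first coordinate of \eqref{score} says that $\int fe^{\ha^\top\tr}=1$.
Together with $\int Wf=1$ this gives $\int f=1$. So every maximizer of
$\mathcal L$ is feasible for \eqref{mable}. On the feasible set $\mathcal L$
equals the criterion in \eqref{mable} minus one. Hence the MABLEs are exactly
the maximizers of $\mathcal L$. \qed

\subsection{Proof of Theorem \ref{general}}

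Let $\varrho_n$ be the sum of the Kolmogorov distances between the two empirical
distribution functions and their expectations. Since $S_n(\alpha_0)$ has mean
zero and $r$ is smooth, integration by parts gives
$\|S_n(\alpha_0)\|\le C\varrho_n$. When $\varrho_n$ is small, (A2) and strong
concavity give
\begin{equation}\label{mele}
\kappa_n\ge c,\qquad\|\ta-\alpha_0\|\le C\varrho_n,\qquad
l_n(\ta)-l_n(\alpha_0)\le C\varrho_n^2 .
\end{equation}
By the Chung--Smirnov law, $\varrho_n^2=O(\log\log n/n)$ a.s. So it suffices to
prove the first assertion. Put $t^2=m^{-k}+m\log n/n$. We must show that
$\|\ha-\ta\|\le Ct/m$. By Proposition \ref{det} we may assume $t\le1$, and hence
$m\le n$. By \eqref{master} and Lemma \ref{local}(a), it is enough to show that
\[
L(q)\le Ct,\qquad q=\sum_jp_j\beta_jT_j .
\]

Let $g=W\sum_jp_j\beta_je^{-tT_j}$ and $Z=\int g$. Jensen's inequality gives
$\log\{g/(Wf)\}\ge-tq/f$. The bounds on $T_j$ give $Z\le1-t\int Wq+Ct^2$. With
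$g_0=W_{\alpha_0}f_0$ it follows that
\begin{equation}\label{tilt}
tL(q)-Ct^2\le\Pn\log\frac g{Zg_0}-\Pn\log\frac{Wf}{g_0}.
\end{equation}

For the first term we use upper brackets, as in Wong and Shen (1995). For a
fixed density $\psi$, the inequality of arithmetic and geometric means gives
\[
\mathrm E\exp\{n\Pn\log(\psi/g_0)\}
=\Big(\int\frac{\psi f_0}{g_0}\Big)^{n_0}
\Big(\int\frac{\psi f_1}{g_0}\Big)^{n_1}\le1 .
\]
In $g$, round each $p_j$ up to a multiple of $n^{-2}$, replace $\ha$ by a point
of an $n^{-1}$-net of $\mathcal A$, and multiply by $1+C/n$. This produces
$\bar g\ge g$ in a nonrandom family of at most $e^{Cm\log n}$ functions. Since
$\int\beta_je^{-tT_j}\asymp1$, we have $\int\bar g\le(1+C/n)Z$. Apply Markov's
inequality to each $\psi=\bar g/\int\bar g$, take a union bound over the family
and over $m\le n$, and use the Borel--Cantelli lemma. The first term in
\eqref{tilt} is then eventually at most $Cm\log n/n$.

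For the second term let $w=\log\{f_m(\cdot;p^{(m)})/f_0\}=O(m^{-k/2})$. We have
$\mathcal L(\alpha,f)=\Pn\log(W_\alpha f)-\int W_\alpha f+l_n(\alpha)$.
Comparing $(\ha,f)$ with $(\alpha_0,f_m(\cdot;p^{(m)}))$ gives
\[
\Pn\log\frac{Wf}{g_0}\ge(\Pn-\PP)w-\PP(e^w-1-w)-\{l_n(\ta)-l_n(\alpha_0)\}.
\]
By Hoeffding's inequality and \eqref{mele}, the right side is eventually at
least $-C(m^{-k}+\log n/n)$ for all $m\le n$. Thus \eqref{tilt} yields
$tL(q)\le Ct^2$. \qed

\subsection{Proof of Theorem \ref{upper}}

\paragraph{Polynomial preliminaries.}
Let $b_j=\beta_j/(m+1)$, and write $q=\sum_jc_j(q)b_j$ for $q\in\Pi_m$. By
\eqref{kkt},
\begin{equation}\label{cone}
L(1)\min_jc_j(q)\le L(q)\le L(1)\max_jc_j(q).
\end{equation}
Put $Dq=x(1-x)q'$, $\Delta q=(Dq)'$ and $\mu_j=j(m+1-j)$. Differentiation gives
\begin{equation}\label{gen}
\begin{gathered}
Db_j=(j-mx)b_j,\qquad-\{(m-j)xb_j\}'=\mu_{j+1}(b_{j+1}-b_j),\\
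\Delta b_j=\mu_{j+1}(b_{j+1}-b_j)+\mu_j(b_{j-1}-b_j).
\end{gathered}
\end{equation}
The orthonormal Legendre polynomials $P_i$ on $[0,1]$ satisfy
$\Delta P_i=-i(i+1)P_i$ and $\|P_i\|_\infty^2=2i+1$. By Derriennic (1981), the
operator $Mq=\sum_j\ip{\beta_j}qb_j$ satisfies $MP_i=\lambda_i^2P_i$ for
$i\le m$, where
\begin{equation}\label{eig}
\lambda_i^2=\prod_{l=1}^i\frac{m+1-l}{m+1+l}
=\prod_{l>m}\Big\{1-\frac{i(i+1)}{l(l+1)}\Big\}.
\end{equation}
The second product telescopes to the first; see Berens and Xu (1991) for this
link between $M$ and $\Delta$. We have $c_j(q)=\ip{\beta_j}{M^{-1}q}$.
Consequently the vectors
\[
Q_i(j)=\lambda_ic_j(P_i)=\lambda_i^{-1}\ip{\beta_j}{P_i}
\]
are orthonormal for the uniform distribution on $\{0,\ldots,m\}$. They are Hahn
polynomials (Ciesielski, 1987).

Put $\delta=D/m$, $B=\Delta/m^2$ and $\omega=(\log m/m)^{1/2}$. A \emph{word}
$G$ is a fixed finite composition of multiplication by $x$, $\delta$ and $B$.
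Its order $|G|$ counts these factors with weights $0$, $1$ and $2$. For
$q\in\Pi_N$ with $N\ge1$ we have $\deg Gq\le N+C_G$ and
\begin{equation}\label{bern}
\|Gq\|\le C_G(N/m)^{|G|}\|q\|\qquad\text{in }L^2\text{ and in }L^\infty .
\end{equation}
In $L^2$ this follows from the spectrum of $\Delta$ and
$\|Dq\|_2^2\le-\ip{\Delta q}q$. In $L^\infty$, put $x=(1-\cos\vartheta)/2$, so
that $Dq=\frac12q_\vartheta\sin\vartheta$ and
$\Delta q=q_{\vartheta\vartheta}+q_\vartheta\cot\vartheta$. The inequalities of
Bernstein and Markov then give $\|Dq\|_\infty\le N\|q\|_\infty$ and
$\|\Delta q\|_\infty\le2N^2\|q\|_\infty$.

Let $N_1=\lceil\{(4k+24)m\log m\}^{1/2}\rceil$, and let $q^\flat$ be the $L^2$
projection of $q$ on $\Pi_{N_1}$.

\begin{lemma}\label{approx}
(a) If $q\in\mathcal C_m$, then $\|q-q^\flat\|_\infty\le m^{-k-3}\int q$.

(b) If $q\in\Pi_N$ and $N\le m/2$, then
$\|M^{-1}q-q\|_\infty\le(e^{4N^2/m}-1)\|q\|_\infty$.

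(c) For $f_0\in\mathcal F_k(K)$ there is $f^*\in\Pi_{N_1}$ such that
$\|f^*-f_0\|_\infty\le Cm^{-k/2}$, $c_j(f^*)\ge1/(2K)$, and
$|c_j(Gf^*)|\le C_G\omega^{|G|}$ for each word $G$ and large $m$.
\end{lemma}

\begin{proof}
(a) We have $|\ip q{P_i}|\le\lambda_i\sqrt{m+1}\int q$, and \eqref{eig} gives
$\lambda_i\le\exp\{-i^2/(2m+2)\}$. Sum over $N_1<i\le m$.

(b) By \eqref{eig}, $M^{-1}=\prod_{l>m}[I+\Delta/\{l(l+1)\}]^{-1}$ on $\Pi_N$.
By the Neumann series, the $l$th factor is within $4N^2/\{l(l+1)\}$ of the
identity in the uniform operator norm.

(c) Apply (a) to a Bernstein approximation of $f_0$ whose degree is a small
multiple of $N^2/\log N$. This gives $q_N\in\Pi_N$ with
$\|q_N-f_0\|_\infty\le C(\log N/N^2)^{k/2}$ for all $N\ge2$. Let $t$ be the
largest integer with $4^t\le(k/40)m\log m$, and set $f^*=q_{2^t}$. The first
claim follows. By telescoping, $f^*=\sum_{l=1}^tg_l$ with $g_l\in\Pi_{2^l}$ and
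$\|g_l\|_\infty\le C2^{-lk/2}$. Moreover
\[
\sum_{l\le t}(e^{8\cdot4^l/m}-1)2^{-lk/2}\to0 .
\]
Indeed, the terms with $4^l\le m$ are handled by dominated convergence, and the
others sum to $O(m^{k/5-k/4})$. By (b), $\|M^{-1}f^*-f_0\|_\infty\to0$. By (b)
and \eqref{bern}, $\|M^{-1}Gf^*\|_\infty\le C_G\omega^{|G|}$. Now use
$c_j(q)=\ip{\beta_j}{M^{-1}q}$.
\end{proof}

\paragraph{A good event.}
By the Bernstein and Dvoretzky--Kiefer--Wolfowitz inequalities, the following
hold on an event $\Omega_n$ of probability at least $1-n^{-2}$:
\begin{itemize}
\item[(i)] $c|I|\le\Pn(I)\le C|I|$ for all intervals $I\subset[0,1]$ with
$|I|\ge\log^2n/n$;
\item[(ii)] $|(\Pn-\PP)P_i|^2\le C\log n/n$ for all $i\le n/\log n$;
\item[(iii)] $\varrho_n^2\le C\log n/n$, and hence \eqref{mele}.
\end{itemize}
We work on $\Omega_n$ with $m_0\le m\le n/\log^3n$. Proposition \ref{det}
applies, and $f=\hat f_0$.

\paragraph{Step 1: $U^{-1}\le f\le U$ for a constant $U\ge2$.}
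For a point $y$ put $\tau=\{y(1-y)/m\}^{1/2}+1/m$. Stirling's formula gives
$\max_j\beta_j(y)\le C/\tau$.

First let $y$ maximize $f$, and put $w_j=p_j\beta_j(y)/f(y)$. Since $Df(y)=0$
and $D^2f(y)\le0$, \eqref{gen} shows that $j/m$ has mean $y$ and variance at
most $y(1-y)/m$ under the weights $w_j$. This is also true if $y\in\{0,1\}$. By
\eqref{kkt},
\[
\mathbb Q(dx)=\sum_jw_j\frac{\beta_j(x)}{f(x)\int W\beta_j}\,\Pn(dx)
\]
is a probability measure, and $\mathbb Q\le C\,\Pn/\{\tau f(y)\}$. By Lemma
\ref{local}(c) and Jensen's inequality,
$\int(x-y)^2\,\mathbb Q(dx)\le C\tau^2$. So an interval of length of order
$\tau$ has $\mathbb Q$-mass at least $1/2$, and (i) gives $f(y)\le C$.

Next let $y\le1/2$ be arbitrary, the other case being symmetric, and put
$i=\lfloor my\rfloor$. By Stirling's formula, $\beta_i\asymp1/\tau$ on
$[y,y+\tau]$. The ratio $f/\beta_i$ is a nonnegative combination of integer
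powers of $u=x/(1-x)$, so it is convex in $u$. With the upper bound just proved,
this gives $f(x)\le C\{f(y)+(x-y)/\tau\}$ on $[y,y+\tau]$. Divide this interval
into $b=\lfloor\log n\rfloor$ equal parts. By (i),
\[
C\ge\Pn(\beta_i/f)\ge c\sum_{l=1}^b\frac{1/b}{f(y)+l/b}
\ge c\log\frac1{f(y)+1/b}.
\]
Thus $f(y)\ge c$ for large $n$.

\paragraph{Step 2: the density error.}
Put
\[
\zeta=\|\ha-\alpha_0\|+(\sqrt m\log^3n/n)^{1/2}+m^{-k-2},\qquad
\varepsilon=m^{-k/2}+\zeta .
\]
Write
\begin{equation}\label{rep}
L(q)=\int qW_{\alpha_0}\frac{f-f_0}f+\Rem(q),\qquad
\Rem(q)=\int q(W-W_{\alpha_0})-(\Pn-\PP)(q/f).
\end{equation}
We claim that
\begin{equation}\label{rem}
|\Rem(q)|\le C\|q\|_\infty\ \text{ for all }q,\qquad
|\Rem(q)|\le C\zeta\|q\|_2\ \text{ for }q\in\Pi_{2N_1}.
\end{equation}
The first bound follows from Step 1. For the second, truncate the series
$1/f^\flat=(2U)^{-1}\sum_l\{1-f^\flat/(2U)\}^l$ after $C\log m$ terms. This
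gives a polynomial $g$ with $\|g-1/f\|_\infty\le Cm^{-k-3}$ and
$\deg(qg)\le CN_1\log m$. Expanding $qg$ in the $P_i$ and using (ii), we get
$|(\Pn-\PP)(qg)|\le C\zeta\|q\|_2$. Since $\|q\|_\infty\le m\|q\|_2$, the claim
follows.

Apply \eqref{rep} to $L(f^*)=L(f^*-f)$, and split $f=f^\flat+(f-f^\flat)$ in the
remainder. This gives
\[
L(f^*)+c\|f-f_0\|_2^2\le C\varepsilon\|f-f_0\|_2+C\varepsilon^2 .
\]
By \eqref{cone} and Lemma \ref{approx}(c), $L(f^*)\ge L(1)/(2K)\ge0$. Therefore
\begin{equation}\label{basic}
\|f-f_0\|_2^2+L(1)\le C\varepsilon^2,\qquad
|L(q)|\le C\varepsilon\|q\|_2\quad(q\in\Pi_{2N_1}).
\end{equation}

\paragraph{Step 3: the factor $\log m/m$.}
For a word $G$ write $Gf=Gf^*+G(f^\flat-f^*)+G(f-f^\flat)$. Bound $L$ on the
first term by \eqref{cone} and Lemma \ref{approx}(c), on the second by
\eqref{basic} and \eqref{bern}, and on the third by Lemma \ref{approx}(a) and
\eqref{bern}. The result is
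\begin{equation}\label{word}
|L(Gf)|\le C_G(\omega^{|G|}\varepsilon^2+m^{-k-3}).
\end{equation}

By \eqref{gen}, $I+B$ acts on the $\beta_j$ as a birth and death chain. It holds
with probability at least $1/4$, and moves from $j$ to $j+1$ and $j-1$ with
probabilities $\mu_{j+1}/m^2$ and $\mu_j/m^2$. In $2s$ steps it therefore goes
from $j$ to $j\oplus l$ with probability at least $c(\sigma_j/m)^l$, for
$1\le l\le2s$. Using \eqref{kkt}, $L(f)=0$ and \eqref{word}, we obtain
\[
\sum_jp_jH_j\le CL\{(I+B)^{2s}f\}
=C\sum_{l=1}^{2s}\binom{2s}lL(B^lf)\le C\omega^2\varepsilon^2 .
\]
Since $s\ge k+2$, Lemma \ref{local}(b) gives
\begin{equation}\label{smooth}
|L(hf)|\le C\|h\|_{C^{2s}}\,\omega^2\varepsilon^2 .
\end{equation}

By \eqref{master} and \eqref{mele},
$\|\ha-\ta\|\le C\omega^2(\varepsilon_{mn}^2+\|\ha-\ta\|^2)$. The last term can
be absorbed because $\|\ha-\ta\|\le C/m$. This proves the bound for $\ha$ and
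shows that $\varepsilon\le C\varepsilon_{mn}$. The bound for the densities
follows from \eqref{basic} and
$D_i^2\le C(\|f-f_0\|_2^2+\|\ha-\alpha_0\|^2)$. Outside $\Omega_n$ we have
$D_i^2\le Cm$, which gives the bound in expectation. \qed

\subsection{Proof of Theorem \ref{lower}}

The operator $X=x+\delta$ satisfies $Xb_j=(j/m)b_j$ by \eqref{gen}. The first
part of the next proof is a discrete version of Sonin's argument (Szeg\H{o},
1975, Section 7.31).

\begin{lemma}\label{hahn}
Let $N^2\asymp m\log m$, and let $\psi$ be continuous with
$|\psi|\le x(1-x)$. For large $m$ there are $\varphi_1,\varphi_2\in\Pi_m$ with
integral zero such that $\|\varphi_i-\psi P_N\|_2\to0$ and, for all $j$,
\[
|c_j(\varphi_1)|\le1/\lambda_N,\qquad|\ip{\beta_j}{\varphi_2}|\le\lambda_N .
\]
\end{lemma}

\begin{proof}
Put $\Lambda=N(N+1)$, $q_j=Q_N(j)$ and $y_j=\mu_j(q_j-q_{j-1})$. By
\eqref{gen}, $y_{j+1}-y_j=-\Lambda q_j$. Hence
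$F_j=y_j^2+\Lambda\mu_jq_jq_{j-1}$ satisfies $F_0=0$ and
$F_{j+1}-F_j=\Lambda(m-2j)q_j^2$. It follows that $F_j\le\Lambda m(m+1)$. If
$\mu_j\ge\Lambda$, then
\[
F_j\ge\Lambda\mu_j\{(q_j-q_{j-1})^2+q_jq_{j-1}\}\ge\tfrac34\Lambda\mu_jq_j^2 .
\]
If $\mu_j<\Lambda$, use $|q_j|\le\sqrt{m+1}$. Since
$(j/m)(1-j/m)\le\min(\mu_j/m^2,1/4)$, in both cases
$(j/m)(1-j/m)|q_j|\le1$ for large $m$.

By uniform approximation and a diagonal argument we may take $\psi$ to be a
polynomial. Set $\varphi_1=\psi(X)P_N$ and
$\varphi_2=\lambda_N^2M^{-1}\varphi_1$. Then
$c_j(\varphi_1)=\psi(j/m)q_j/\lambda_N$ and
$\ip{\beta_j}{\varphi_2}=\lambda_N^2c_j(\varphi_1)$, which gives both
inequalities. By \eqref{bern}, $\|\varphi_1-\psi P_N\|_2=O(N/m)$. Both $xP_i$
and $DP_i$ lie in the span of $P_{i-1},P_i,P_{i+1}$, so $\varphi_1$ involves
only the $P_i$ with $|i-N|\le\deg\psi$. For these, $\lambda_i/\lambda_N\to1$.
Thus $\|\varphi_2-\varphi_1\|_2\to0$, and both integrals vanish.
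\end{proof}

\paragraph{Step 1: construction of the baseline.}
For $\theta\in C^2$ define
\[
\gamma_+^\theta=(1-x)\theta'+\tfrac12x(1-x)\theta'',\qquad
\gamma_-^\theta=-x\theta'+\tfrac12x(1-x)\theta'' .
\]
By (A3), $\gamma_\pm^h\ge c_0>0$ on an interval $I$ around $x_0$. We fix a large
integer $\nu$ and a small $\eta>0$, to be chosen at the end. \emph{Below, $c$
and $C$ do not depend on $\nu$ or $\eta$, while $O(\cdot)$ and $o(\cdot)$ terms
may.}

Choose a polynomial $\chi$ such that $|\chi|\le x(1-x)$ on $[0,1]$,
$\chi\ge x(1-x)/2$ on the middle third of $I$, and $|\chi|\le\eta$ outside $I$.
For a small constant $b>0$, let $N$ be the first index with
$\lambda:=\lambda_N\le b2^{-\nu}m^{-k/2}$. By \eqref{eig},
$\lambda\sim b2^{-\nu}m^{-k/2}$ and $\Lambda=N(N+1)\sim km\log m$. Put
$\varphi=\chi P_N$, so that $\int\varphi=0$. We use two classical facts:
$|P_N|\le C\{x(1-x)\}^{-1/4}$, and $P_N^2\,dx$ converges weakly to the arcsine
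law (Szeg\H{o}, 1975, Theorems 7.3.3 and 8.21.2). They give
$\|\varphi\|_\infty\le C$ and $\|\varphi\|_2\ge c$.

If $\lambda\le a\le2^\nu\lambda$, then $1+a\varphi\in\mathcal F_k(K)$ for large
$m$. Indeed, for degrees $m'<16m$ the uniform density approximates it within
$Cbm^{-k/2}$, which is at most $K(m')^{-k/2}$ if $b$ is small. For $m'\ge16m$ it
belongs to $\mathcal C_{m'}$, because Lemma \ref{approx}(b) bounds the
coefficients of $a\varphi$ by $am^{k/4+o(1)}\to0$.

It remains to choose $a$. Let
$\mathcal S=\{g\in\mathcal C_m:U^{-1}\le g\le U\}$ and
\[
\mathcal R(g)=\int W^\circ(g-1-\log g),\qquad
\Phi_a(g)=a\ip{W^\circ\varphi}{\log g}-\mathcal R(g),\qquad
\Psi(a)=\max_{g\in\mathcal S}\Phi_a(g).
\]
On $\mathcal S$ we have $\mathcal R(g)\asymp\|g-1\|_2^2$ and
$|\log g-(g-1)|\le C(g-1)^2$. We claim that, for large $m$,
\begin{equation}\label{plateau}
ca\lambda\le\Psi(a)\le Ca\lambda\qquad(\lambda\le a\le2^\nu\lambda).
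\end{equation}
For the lower bound take $g=1+t\lambda\varphi_1\in\mathcal S$, where $\varphi_1$
comes from Lemma \ref{hahn} with $\psi=\chi$, and $t\le1/2$ is a small constant.
Then $\Phi_a(g)\ge cta\lambda-Ct^2\lambda^2$. For the upper bound use
$\varphi_2$ with $\psi=W^\circ\chi/\|W^\circ\|_\infty$. For $g\in\mathcal S$ it
gives $\ip{W^\circ\varphi}{g-1}\le C\lambda+o(1)\|g-1\|_2$, so
\[
\Phi_a(g)\le Ca\lambda+o(a)\|g-1\|_2-c\|g-1\|_2^2\le Ca\lambda+o(a^2).
\]

By \eqref{plateau}, the $\nu$ increments of $\Psi(a)/a$ along
$a=\lambda,2\lambda,\ldots,2^\nu\lambda$ sum to at most $C\lambda$. So some
$a=2^l\lambda$ with $0\le l<\nu$ satisfies
\begin{equation}\label{pigeon}
\Psi(2a)-2\Psi(a)\le Ca\lambda/\nu .
\end{equation}
With this $a$ we take $f_0=1+a\varphi$.

\paragraph{Step 2: the fit captures only a small part of the oscillation.}
Work on $\Omega_n$ and put $e=f-1$. Theorem \ref{upper} and the restriction on
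$m$ give $\zeta=o(a)$, $\varepsilon=O(a)$ and $\|e\|_2=O(a)$. Since
$W_{\alpha_0}\to W^\circ$ uniformly, we may rewrite \eqref{rep} as
\begin{equation}\label{rep2}
L(q)=\int qW^\circ\frac{e-a\varphi}f+\Rem'(q),
\end{equation}
where $\Rem'$ satisfies \eqref{rem} with $o(a)$ in place of $\zeta$.

Let $g$ maximize $\Phi_a$ on $\mathcal S$. From $\Phi_a(g)\ge0$ we get
$\|g-1\|_2=O(a)$. The functional $\Phi_a(g)=\int W^\circ(f_0\log g-g+1)$ is
concave, and $L(g)\ge0=L(f)$. With Lemma \ref{approx}(a) this gives
\[
\Psi(a)-\Phi_a(f)\le-L(g-f)+\Rem'(g-f)\le o(a^2).
\]
Also $\Psi(2a)\ge\Phi_{2a}(f)=2\Phi_a(f)+\mathcal R(f)$. Thus \eqref{pigeon}
and \eqref{plateau} give, respectively,
\begin{equation}\label{fit}
\|e\|_2^2\le Ca\lambda/\nu,\qquad\ip{W^\circ\varphi}e\ge c\lambda .
\end{equation}

\paragraph{Step 3: the score in terms of two positive measures.}
Define $B_\pm$ on $\Pi_m$ by $B_+b_j=\mu_{j+1}(b_{j+1}-b_j)/m^2$ and
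$B_-=B-B_+$. Define positive measures on $[0,1]$ by
\[
E_+(\psi)=\sum_jp_j\psi(j/m)\frac{\mu_{j+1}d_{j+1}}{m^2},\qquad
E_-(\psi)=\sum_jp_j\psi(j/m)\frac{\mu_jd_{j-1}}{m^2},
\]
and put $E=E_++E_-$. For polynomial $\psi$, \eqref{kkt} gives
$E_\pm(\psi)=L\{B_\pm\psi(X)f\}$. In particular $E(1)=L(Bf)=O(\omega^2a^2)$.

Write $G_1\equiv G_2$ if $G_1-G_2$ is a fixed linear combination of words of
order at least three and of words multiplied by positive powers of $1/m$. Since
$1/m=o(\omega^2)$, \eqref{word} then gives $L(G_1f)-L(G_2f)=o(\omega^2a^2)$. For
a polynomial $\psi$ we have the operator identities
\[
\delta\psi=\psi\delta+(D\psi)/m,\qquad
B\psi=\psi B+2\psi'\delta/m+(\Delta\psi)/m^2,\qquad\delta^2=x(1-x)B .
\]
So $x$, $\delta$ and $B$ commute modulo $\equiv$, and
$\psi(X)\equiv\psi+\psi'\delta+\frac12\psi''\delta^2$. By \eqref{gen},
\[
B_+q=-m^{-1}\{x(1-X)q\}'=-\delta q+xBq+m^{-1}\{\delta q-(1-2x)q\}.
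\]
Hence $B_+\equiv-\delta+xB$ and $B_-\equiv\delta+(1-x)B$.

Let $\theta$ be a polynomial. Since $\gamma_+^\theta-\gamma_-^\theta=\theta'$
and $x\gamma_+^\theta+(1-x)\gamma_-^\theta=\frac12x(1-x)\theta''$, we find
\[
B_+\gamma_+^\theta(X)+B_-\gamma_-^\theta(X)
\equiv-\theta'\delta-\theta''\delta^2+\tfrac12\theta''\delta^2
\equiv\theta-\theta(X).
\]
By \eqref{kkt}, $L\{\theta(X)f\}=0$. Therefore
\begin{equation}\label{expansion}
L(\theta f)=E_+(\gamma_+^\theta)+E_-(\gamma_-^\theta)+o(\omega^2a^2).
\end{equation}
By \eqref{smooth} and the bound on $E(1)$, polynomial approximation extends
\eqref{expansion} to all $\theta\in C^{2s}$.

\paragraph{Step 4: evaluation of $E$.}
For polynomial $\psi$ we have $E(\psi)=L(\psi Be)+o(\omega^2a^2)$. By Lemma
\ref{approx}(a) and \eqref{bern}, $\|Be\|_2\le C\omega^2\|e\|_2+Cm^{-k-3}$ and
$\Rem'(\psi Be)=o(\omega^2a^2)$. In \eqref{rep2} we have
$|(e-a\varphi)/f+a\varphi|\le C|e|$. Moreover $B$ is symmetric, and for fixed
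$w\in C^2$,
\[
\Delta(wP_N)=-\Lambda wP_N+2w'DP_N+(\Delta w)P_N,
\]
where the last two terms are $O(N)$ in $L^2$. Taking $w=\psi W^\circ\chi$, we
obtain
\begin{equation}\label{eval}
\Big|E(\psi)-\frac\Lambda{m^2}\,a\ip{\psi W^\circ\varphi}e\Big|
\le C\|\psi\|_\infty\omega^2\|e\|_2^2+o(\omega^2a^2).
\end{equation}
Both terms on the left are $O(\|\psi\|_\infty\omega^2a^2)$, so \eqref{eval}
extends to continuous $\psi$.

Take $\psi=\min(\gamma_+^h,\gamma_-^h,c_0)$, which equals $c_0$ on $I$. By
\eqref{fit},
\[
\ip{\psi W^\circ\varphi}e\ge c\lambda-C\eta\|e\|_2
\ge(c-C\eta2^{\nu/2})\lambda .
\]
Since $E_\pm$ are positive, \eqref{expansion} and \eqref{eval} now give
\[
L(hf)\ge E(\psi)-o(\omega^2a^2)
\ge\omega^2a\lambda\{c-C\eta2^{\nu/2}-C/\nu-o(1)\}.
\]
Choose $\nu$ large and then $\eta$ small. The right side is then at least a
positive multiple of $m^{-k-1}\log m$.

Finally $v^\top h_{\ha}\to h$ in $C^{2s}$, so \eqref{score} and \eqref{smooth}
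give $v^\top S_n(\ha)=L(hf)+o(\omega^2a^2)$. On $\Omega_n$ we also have
$S_n(\ha)=\{J^\circ+o(1)\}(\ta-\ha)$ and $\|\ta-\ha\|=O(\omega^2a^2)$. The
theorem follows. \qed

\subsection{Proof of Corollary \ref{threshold}}

The condition is equivalent to $\sqrt n\,m^{-k-1}\log m\to0$. Sufficiency
follows from Theorem \ref{upper} when $m\le n/\log^3n$, and from Proposition
\ref{det} and \eqref{mele} otherwise.

If the condition fails, then $\sqrt n\,m^{-k-1}\log m\ge c$ along a subsequence,
to which Theorem \ref{lower} applies. With probability tending to one,
\[
\sqrt n\,v^\top J^\circ(\ha-\alpha_0)\le\sqrt n\,v^\top J^\circ(\ta-\alpha_0)-c'
\]
for some $c'>0$. The baselines tend uniformly to $1$, so Lindeberg's theorem
applied to $S_n(\alpha_0)$ gives
$\sqrt n(\ta-\alpha_0)\Rightarrow N(0,\Sigma^\circ)$. The displayed inequality
rules out the same limit for $\ha$. \qed

\subsection{Proof of Proposition \ref{counter}}

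The uniform density lies in every $\mathcal C_m$, so (A1) holds. Let
$N=\lfloor\sqrt m\rfloor$ and $q=\sum_{i=1}^N(\Pn P_i)P_i$. The variable
$n\|q\|_2^2$ has mean $N$ and variance at most $2N+N(N+1)^2/n$. Hence
$\|q\|_2\ge cn^{-5/12}$ with probability tending to one.

Since $\lambda_i\ge c$ for $i\le N$, orthonormality of the $Q_i$ gives
$\|q\|_\infty\le\max_j|c_j(q)|\le C\sqrt m\|q\|_2$. By the definition of $L$,
\[
\|q\|_2^2=\Pn q=\int q(Wf-1)-L(q)-L\{q(f-1)\}.
\]
On $\Omega_n$ the last two terms are at most $C\sqrt m\,\varepsilon_{mn}^2\|q\|_2$
in absolute value, by \eqref{cone}, \eqref{basic} and Lemma \ref{approx}(a).
Since $\alpha_0=0$, it follows that
\[
\|q\|_2\le C(\|f-1\|_2+\|\ha\|+\sqrt m\,\varepsilon_{mn}^2).
\]
Theorem \ref{upper} and \eqref{mele} give $\|\ha\|\le C(\log n/n)^{1/2}$, and
$\sqrt m\,\varepsilon_{mn}^2\le Cn^{-2/3}\log^3n$. Both are $o(n^{-5/12})$.
Therefore $D_0^2=\|f-1\|_2^2\ge cn^{-5/6}$. \qed

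\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Berens, H. and Y. Xu (1991). On Bernstein--Durrmeyer polynomials with
Jacobi weights. In \emph{Approximation Theory and Functional Analysis}, 25--46.
Academic Press.
\item Breslow, N. E., J. M. Robins and J. A. Wellner (2000). On the
semi-parametric efficiency of logistic regression under case-control sampling.
\emph{Bernoulli} 6, 447--455.
\item Ciesielski, Z. (1987). Explicit formula relating the Jacobi, Hahn and
Bernstein polynomials. \emph{SIAM J. Math. Anal.} 18, 1573--1575.
\item Derriennic, M. M. (1981). Sur l'approximation de fonctions int\'egrables
sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. \emph{J. Approx.
Theory} 31, 325--343.
\item Ghosal, S. (2001). Convergence rates for density estimation with Bernstein
polynomials. \emph{Ann. Statist.} 29, 1264--1280.
\item Guan, Z. (2016). Efficient and robust density estimation using Bernstein
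type polynomials. \emph{J. Nonparametr. Stat.} 28, 250--271.
\item Guan, Z. (2021). Maximum approximate Bernstein likelihood estimation of
densities in a two-sample semiparametric model. arXiv:2103.00648.
\item Han, Y., U. Mart\'inez Le\'on and J. Qian (2026). Local statistical
adaptation of the nonparametric maximum likelihood estimator in mixture models.
arXiv:2612.29396.
\item Lee, A., E. A. Stoltenberg and P. A. Mykland (2025). Semiparametrics via
parametrics and contiguity. arXiv:2501.09483.
\item Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general
theory. \emph{Ann. Statist.} 11, 86--94.
\item Lindsay, B. G. (1995). \emph{Mixture Models: Theory, Geometry and
Applications}. IMS.
\item Lorentz, G. G. (1963). The degree of approximation by polynomials with
positive coefficients. \emph{Math. Ann.} 151, 239--251.
\item Nickl, R. (2007). Donsker-type theorems for nonparametric maximum
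likelihood estimators. \emph{Probab. Theory Related Fields} 138, 411--449.
\item Prentice, R. L. and R. Pyke (1979). Logistic disease incidence models and
case-control studies. \emph{Biometrika} 66, 403--411.
\item Qin, J. and B. Zhang (1997). A goodness-of-fit test for logistic
regression models based on case-control data. \emph{Biometrika} 84, 609--618.
\item Rousseau, J. (2010). Rates of convergence for the posterior distributions
of mixtures of Betas and adaptive nonparametric estimation of the density.
\emph{Ann. Statist.} 38, 146--180.
\item Shen, X. (1997). On methods of sieves and penalization. \emph{Ann.
Statist.} 25, 2555--2591.
\item Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American
Mathematical Society.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}.
Springer.
\item Wong, W. H. and X. Shen (1995). Probability inequalities for likelihood
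ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.
\item Zhang, A. G. and J. Chen (2023). Optimal estimation under a semiparametric
density ratio model. arXiv:2309.09103.
\end{list}

\end{document}
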